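# Adaptive Seeding under Linear Thresholds Is Almost Submodular

Claude

*Autonomous unpublished manuscript*

*Index Terms*—social networks; influence maximization; adaptive seeding; submodularity; loop-erased walks

*Abstract*—In adaptive seeding, a first-stage set is worth the expected influence of the best $t$ neighbors it recruits. Seeman and Singer observed that this objective need not be submodular. We ask how far from submodular it can be in the Linear Threshold model, and show that the worst-case factor is $(1+o(1))\ln t/\ln\ln t$, whatever the size of the network.

The upper bound rests on a Vitali-type covering lemma: every set of nodes has a subset with almost the same influence and bounded average overlap. The lemma holds in every Linear Threshold network, including those with cycles, and fails for Independent Cascade. It also implies that greedy solutions are constant-factor composable core-sets, that the influence of pairs suffices for constant-factor influence maximization, and that Linear Threshold influence is within $O(\log^2 n)$ of a gross substitutes function.

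## I. Introduction

Influence maximization asks for a few individuals whose adoption of a product will spread widely through a network. Kempe, Kleinberg, and Tardos [1] showed that its two standard diffusion models, Independent Cascade and Linear Threshold, both define weighted cover functions. Many later guarantees use nothing beyond this fact, and so treat the two models alike.

Adaptive seeding, introduced by Seeman and Singer [2], is one example. We revisit an obstacle identified in their paper and find that under Linear Thresholds it is real but very small. The reason is a property of the model that general cover functions lack.

### A. The second-stage objective

In adaptive seeding only a set $X$ of nodes can be approached at first. Seeding $S\subseteq X$ makes a random subset of its neighbors available, and the remaining $t$ units of budget go to the best of these. Let $F_t(S)$ be the expected influence obtained.

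When $F_t$ is submodular, the first stage can be solved by sampling scenarios and running the greedy algorithm. Seeman and Singer prove that this is the case for additive and for symmetric submodular influence. They set the approach aside for Independent Cascade and Linear Threshold, and give a small cover function for which $F_t$ is not submodular.

**A quantitative question.** Exact submodularity is more than the approach needs, since a submodular function close to $F_t$ can be optimized in its place. Call the least $\alpha$ for which some submodular $G$ satisfies $F_t\le G\le\alpha F_t$ the *distortion* of $F_t$. It is at most $t$, as $G=tF_1$ shows. How large can it be under Linear Thresholds?

### B. Techniques for Linear Threshold influence

**A covering lemma.** A family of large sets can have a huge union made of tiny private pieces, so that no small subfamily covers much of it. We show that this cannot happen for a Linear Threshold influence function $f$. Every set $Y$ has a random subset $A$ with
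$$\mathbb E f(A)\ge(1-\epsilon)f(Y),\qquad \mathbb E\sum_{i\in A}f(i)\le O(\epsilon^{-2})f(Y).$$

**Walks that remember their past.** A node is influenced when a backward walk from it meets a seed. In an acyclic network this walk is a Markov chain, and classical potential theory applies. In general the walk stops at its first self-intersection, so its future depends on its whole past. Our main technical step is a substitute for the Markov property, proved by exchanging the tails of two paths and charging for the loop that is cut off.

### C. The main result: the distortion of the second stage

We prove that the worst-case distortion of $F_t$ under Linear Thresholds is
$$(1+o(1))\frac{\ln t}{\ln\ln t}.$$
The upper bound uses an explicit monotone submodular function and holds for all networks and availability probabilities. The lower bound holds on deterministic forests, even against non-monotone submodular functions.

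The covering lemma has four further consequences for Linear Threshold networks on $n$ nodes.

1) $F_t$ is within a constant factor of a maximum of $O(\log n)$ monotone submodular functions.
2) If each first-stage node greedily nominates $t$ of its own available neighbors, the nominees contain a $1/16$-approximate second stage.
3) One round of queries, to singletons and pairs only, gives a constant-factor solution to influence maximization.
4) The influence function is within $O(\log^2n)$ of a weighted matching function.

These results are structural. We do not improve the approximation ratio for the original adaptive seeding problem.

### D. Paper Organization

Section II fixes notation. Section III proves the covering lemma and the main result. Section IV derives the four consequences and ends with examples showing the limits of the method.

### E. Related Work

Seeman and Singer [2] obtain a constant approximation for the Triggering model through a concave relaxation. Badanidiyuru et al. [3] obtain $(1-1/e)^2$ for all monotone submodular functions. Neither paper approximates $F_t$ itself by a submodular function.

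Pointwise approximation between classes of set functions is studied by Devanur et al. [4] and by Dobzinski, Feige, Feldman, and Paes Leme [5]. The latter show that budget-additive functions can be a factor $\Omega(\log n/\log\log n)$ from gross substitutes, and ask how well gross substitutes approximate cover functions. Our lower bound uses geometric levels as theirs does, but must exclude all submodular functions. Theorem 4.4 gives a polylogarithmic answer to their question for the cover functions that arise from Linear Thresholds.

Linear Threshold influence is expressed through simple paths of a Markov chain in [6]. Schoenebeck, Tao, and Yu [7] use a negative correlation property that distinguishes the model from Independent Cascade.

The closest precursor of our covering lemma is the theorem of Benjamini, Pemantle, and Peres [8] that the hitting probabilities of a Markov chain are within a factor of two of a quadratic capacity. On acyclic networks, Lemma 3.3 and Theorem 4.3 are variants of that theory. The extension to walks stopped at self-intersection is, to our knowledge, new. It uses the standard formula for loop-erased walks [9] and tail exchange in the style of Fomin [10]. Lemma 3.2 resembles an inequality that Kozma and Nitzan [11] proposed for percolation.

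Merging local greedy solutions was proposed by Mirzasoleiman et al. [12]. For general submodular functions and worst-case partitions its ratio is $\Theta(1/\sqrt t)$ [13]. For cover functions, no composable core-set of size polynomial in $t$ does better than $O(\log t/\sqrt t)$ [14]. Constant-factor submodular maximization with polynomially many queries needs $\Omega(\log n/\log\log n)$ rounds in general [15]. Theorems 4.2 and 4.3 show that Linear Threshold influence escapes all three barriers.

## II. Preliminaries

The network has a node set $V$ of size $n\ge2$. Each neighbor $i$ of $X$ belongs to a random set $R$ independently with probability $p_i$. For an integer $t\ge1$ define
$$f_t(Y)=\max\{f(T):T\subseteq Y,\ |T|\le t\},\qquad F_t(S)=\mathbb E\,f_t(\mathcal N(S)\cap R),$$
where $\mathcal N(S)$ is the set of neighbors of $S\subseteq X$. As in [2], only second-stage seeds exert influence. We write $f(i)=f(\{i\})$, $f(i\mid A)=f(A\cup\{i\})-f(A)$, and $Y_{>\lambda}=\{i\in Y:f(i)>\lambda\}$.

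**Linear Thresholds.** Let $W(v,v')\ge0$ be the weight of the influence of $v'$ on $v$. Each row of $W$ sums to at most 1. We use the following equivalent description of the model, due to [1].

Each node $v$ independently points to at most one node, choosing $v'$ with probability $W(v,v')$. The *trace* $\tau(u)$ is the simple path that starts at $u$ and follows pointers until there is no pointer or the next node would be a repeat. With $\pi(u,T)=\Pr[\tau(u)\cap T\neq\emptyset]$, the influence function is
$$f(T)=\sum_{u\in V}\pi(u,T).$$
It is monotone and submodular, and $1\le f(i)\le n$.

**Paths.** The weight $w(P)$ of a walk $P$ is the product of the entries of $W$ along it. A trace begins with a given simple path $P$ with probability $w(P)$. Hence $\pi(u,T)$ is the total weight of the simple paths from $u$ whose only node in $T$ is the last.

**Rounding.** For $x\in[0,1]^Y$ let $\hat f(x)=\mathbb Ef(A)$, where $A$ contains each $i$ independently with probability $x_i$. We use two standard facts about monotone submodular functions [16]. First, $\hat f(sx)\ge s\hat f(x)$ for $s\in[0,1]$. Second, if $\sum_ix_i\le t$, randomized pipage rounding produces $T\subseteq Y$ with $|T|\le t$ and $\mathbb Ef(T)\ge\hat f(x)$, without evaluating $f$. In particular $\hat f(x)\le f_t(Y)$.

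## III. Submodular Approximation of the Second Stage

The proof has four steps.

1) We assign each path a charge for the loops that can be attached to it.
2) We prove a minimum principle: if every node of $Y$ is likely to reach a target, then any node reaches the target almost as often as it reaches $Y$.
3) We find a sparse random subset of $Y$ that every node of $Y$ is likely to reach. This gives the covering lemma.
4) We group nodes by individual influence to build the submodular approximation, and show that its loss is optimal.

### A. Charging for loops

For $z\notin B$, let $r_B(z)$ be the total weight of the walks of positive length from $z$ to $z$ that avoid $B$ and visit $z$ only at their ends. A *sink* is a node whose row of $W$ is zero. The next lemma is standard [9, Ch. 9], and we include its short proof. We identify a simple path with its node set.

**Lemma 3.1.** *Suppose every row of $W$ sums to less than 1. There is a monotone submodular function $\ell$ with $\ell(\emptyset)=0$ such that*
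$$\ell(B\cup\{z\})-\ell(B)\ge r_B(z)\quad\text{for all } z\notin B. \tag{1}$$
*Moreover, for every node $i$ and sink $\star$, summing over the simple paths $Q$ from $i$ to $\star$,*
$$\sum_Q w(Q)\,e^{\ell(Q)}\le1. \tag{2}$$

*Proof:* Let $\Delta(B)$ be the determinant of $I-W$ restricted to $V\setminus B$, with $\Delta(V)=1$. The closed walks at $z$ that avoid $B$, including the trivial one, have total weight $1/(1-r_B(z))$. This is the $(z,z)$ entry of the inverse of the restricted matrix, so by Cramer's rule it equals $\Delta(B\cup\{z\})/\Delta(B)$. In particular all $\Delta(B)$ are positive.

Set $\ell(B)=\ln(\Delta(B)/\Delta(\emptyset))$. Its marginals are $-\ln(1-r_B(z))$. They are at least $r_B(z)$ and do not increase as $B$ grows. This proves the first claim.

For $Q=(q_0,\dots,q_m)$, the quantity $w(Q)e^{\ell(Q)}$ is therefore the total weight of the walks obtained by inserting at each $q_j$ a closed walk that avoids $q_0,\dots,q_{j-1}$. Every walk from $i$ to $\star$ arises exactly once in this way: cut it after its last visit to $i$ and recurse. Since $\star$ is a sink, these walks are disjoint events for the Markov chain $W$ started at $i$. This proves (2). ∎

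### B. A minimum principle

In an acyclic network, a path from $u$ to $Y$ can simply be continued to the target. With cycles, the continuation may run into the first path. The next lemma bounds the resulting loss independently of the network.

**Lemma 3.2.** *Let $\star$ be a sink, let $Y$ be a nonempty set not containing it, and let $\delta=\max_{i\in Y}(1-\pi(i,\star))$. Then for every $u$,*
$$\pi(u,\star)\ge(1-\sqrt\delta)^2\,\pi(u,Y).$$

*Proof:* Both sides are continuous in $W$, so we may assume that all row sums are less than 1. Then $\delta>0$. The case $\delta=1$ is trivial, so let $\beta=\delta^{-1/2}-1>0$.

Consider pairs $(P,Q)$, where $P$ is a simple path from $u$ whose only node in $Y$ is its endpoint $i$, and $Q$ is a simple path from $i$ to $\star$. The two paths may intersect. We bound
$$\Sigma=\sum_{(P,Q)}w(P)\,w(Q)\,e^{-\beta\ell(Q)}$$
from both sides.

*Lower bound.* Fix $i\in Y$. We have $\sum_Qw(Q)=\pi(i,\star)\ge1-\delta$. Together with (2) and $e^\ell\ge1+\ell$, this gives $\sum_Qw(Q)\ell(Q)\le\delta$. Using $e^{-\beta\ell}\ge1-\beta\ell$ and summing over $P$,
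$$\Sigma\ge(1-\delta-\beta\delta)\,\pi(u,Y)=(1-\sqrt\delta)\,\pi(u,Y).$$

*Upper bound.* Given a pair, let $z$ be the first node of $P$ that lies on $Q$. Let $\Gamma$ follow $P$ from $u$ to $z$ and then $Q$ from $z$ to $\star$. Let $C$ follow $P$ from $z$ to $i$ and then $Q$ from $i$ to $z$. By the choice of $z$, the path $\Gamma$ is simple. Also $w(P)w(Q)=w(\Gamma)w(C)$.

Fix $\Gamma=(z_0,\dots,z_m)$ and put
$$r_j=r_{\{z_0,\dots,z_{j-1}\}}(z_j),\qquad s_j=r_j+\dots+r_m,\qquad s_{m+1}=0.$$
At most one pair with $z=i$ produces $\Gamma$, since such a pair is recovered by cutting $\Gamma$ at its first node in $Y$. It contributes at most $w(\Gamma)$.

Now consider the pairs that produce $\Gamma$ with $z=z_j\ne i$. The walk $C$ has positive length, visits $z_j$ only at its ends, and avoids $z_0,\dots,z_{j-1}$. It also determines the pair, because its two parts meet at its first node in $Y$. So the weights $w(C)$ of these pairs sum to at most $r_j$.

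For each such pair, $Q$ contains $z_j,\dots,z_m$. Monotonicity, submodularity, and (1) give
$$\ell(Q)\ge\ell(\{z_j,\dots,z_m\})\ge\ell(\Gamma)-\ell(\{z_0,\dots,z_{j-1}\})\ge s_j.$$
Since $r_je^{-\beta s_j}\le\int_{s_{j+1}}^{s_j}e^{-\beta s}\,ds$, the pairs that produce $\Gamma$ contribute in total at most
$$w(\Gamma)\Big(1+\sum_jr_je^{-\beta s_j}\Big)\le w(\Gamma)\Big(1+\frac1\beta\Big)=\frac{w(\Gamma)}{1-\sqrt\delta}.$$
Summing over $\Gamma$ gives $\Sigma\le\pi(u,\star)/(1-\sqrt\delta)$. Comparing the two bounds proves the lemma. ∎

### C. The covering lemma

For $M\ge1$ let
$$\rho_M=\Big(1-\frac1{\sqrt{M+1}}\Big)^2 .$$
Thus $\rho_3=1/4$, and $\rho_M\to1$ as $M\to\infty$. Define the *overlap* of two nodes by
$$\mathrm{ov}(i,j)=f(i)+f(j)-f(\{i,j\})=\sum_u\Pr[i,j\in\tau(u)].$$

**Lemma 3.3 (covering lemma).** *For every $Y\subseteq V$ and $M\ge1$ there is $x\in[0,1]^Y$ such that*

*(a)* $\sum_ix_if(i)\le Mf(Y)$,

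*(b)* $\hat f(x)\ge\rho_Mf(Y)$,

*(c)* $\sum_{i,j}x_ix_j\,\mathrm{ov}(i,j)\le2M\sum_ix_if(i)$.

*Proof:* Assume $Y\neq\emptyset$, and extend vectors by zero outside $Y$. Let $\varphi(u)=\sum_j\pi(u,j)x_j$ be the expected $x$-mass of $\tau(u)$. Consider the map on $[0,1]^Y$ that replaces each $x_i$ by $x_i+M-\varphi(i)$, clipped to $[0,1]$. By Brouwer's theorem it has a fixed point $x$. At this point, for every $i\in Y$,
$$x_i>0\ \Rightarrow\ \varphi(i)\le M,\qquad\quad x_i<1\ \Rightarrow\ \varphi(i)\ge M. \tag{3}$$

We use the following observation three times. Suppose $x_a>0$, and condition on a trace beginning with a given simple path that ends at $a$. The trace then reaches a further node $j$ with probability equal to the weight of the simple paths from $a$ to $j$ that avoid the earlier nodes. This is at most $\pi(a,j)$. Hence *the expected $x$-mass of the trace from $a$ onward is at most $\varphi(a)\le M$.*

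(a) Apply the observation at the first node of $\tau(u)$ in the support of $x$. This gives $\varphi(u)\le M\pi(u,Y)$. Now sum over $u$, noting that $\sum_u\varphi(u)=\sum_jx_jf(j)$.

(c) The squared mass of a trace is at most twice the sum, over its nodes $a$, of $x_a$ times the mass from $a$ onward. For $\tau(u)$ its expectation is therefore at most $2M\varphi(u)$. Sum over $u$.

(b) Draw $A$ from $x$, independently of the pointers, and let $h(u)=\Pr[\tau(u)\cap A\ne\emptyset]$. Condition on the trace up to its first node in $A$. Membership in $A$ of the nodes off this initial path is still independent, so the observation gives
$$\varphi(u)=\mathbb E|\tau(u)\cap A|\le(1+M)\,h(u).$$
For $i\in Y$, either $x_i=1$ and $h(i)=1$, or $\varphi(i)\ge M$ by (3). In both cases $1-h(i)\le1/(M+1)$.

Now add a new sink $\star$ and define
$$W'(v,\star)=x_v,\qquad W'(v,v')=(1-x_v)W(v,v').$$
Under $W'$ we have $\pi'(u,\star)=h(u)$. We also have $\pi'(u,Y)=\pi(u,Y)$, because the rows outside $Y$ are unchanged. Lemma 3.2 gives $h(u)\ge\rho_M\pi(u,Y)$. Summing over $u\in V$ proves (b). ∎

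It follows that a set of individually influential nodes can be replaced by a few of its members.

**Lemma 3.4.** *If $f(i)\ge\lambda>0$ for all $i\in Z$, then*
$$f_t(Z)\ge\rho_M\min\{f(Z),\ \lambda t/M\}. \tag{4}$$
*Consequently, if $Z\subseteq Y$ and $f(i)>Mf_t(Y)/(\rho_Mt)$ for all $i\in Z$, then $f(Z)\le f_t(Y)/\rho_M$.*

*Proof:* Assume $Z\ne\emptyset$ and apply Lemma 3.3 to $Z$. By (a), $\sum_ix_i\le Mf(Z)/\lambda$. Let $s=\min\{1,\lambda t/(Mf(Z))\}$. The coordinates of $sx$ sum to at most $t$, so $f_t(Z)\ge\hat f(sx)\ge s\rho_Mf(Z)$. This is (4).

For the second claim take $\lambda=\min_{i\in Z}f(i)$. Then $\rho_M\lambda t/M>f_t(Y)\ge f_t(Z)$, so the minimum in (4) must be $f(Z)$. ∎

In particular, the value of the best $t$ seeds can be estimated without searching for them.

**Corollary 3.5.** *For every $Y$,*
$$f_t(Y)\le\min_{\lambda\ge0}\{\lambda t+f(Y_{>\lambda})\}\le16f_t(Y).$$

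*Proof:* The first inequality is subadditivity. For the second take $\lambda=12f_t(Y)/t$. Lemma 3.4 with $M=3$ gives $f(Y_{>\lambda})\le4f_t(Y)$. ∎

### D. The main result

Fix a real $d\ge2$ and let $V_j=\{i:d^{j-1}<f(i)\le d^j\}$. Define
$$g(Y)=\sum_{j\ge0}\min\{t\,d^j,\ f(Y\cap V_j)\}.$$
Each term is a monotone submodular function capped at a constant, so $g$ is monotone and submodular.

**Lemma 3.6.** *For every $Y$ and every $M\ge1$,*
$$f_t(Y)\le g(Y)\le\frac{2dM+1+\log_dt}{\rho_M}\,f_t(Y).$$

*Proof:* If $T\subseteq Y$ and $|T|\le t$, then $f(T\cap V_j)$ is at most the $j$th term of $g(Y)$. Subadditivity gives the first inequality.

For the second, assume $Y\neq\emptyset$ and let $v=f_t(Y)$. Call $j$ *low* if $d^{j-1}<Mv/(\rho_Mt)$, and *high* otherwise. The caps $td^j$ of the low terms form a geometric series with sum at most $2dMv/\rho_M$.

Each high term is at most $v/\rho_M$ by Lemma 3.4. A high term is nonzero only if $v/t\le d^{j-1}<v$, because every node of $Y$ has influence at most $v$. At most $1+\log_dt$ indices satisfy this. ∎

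We next show that the loss from adding up the scales is unavoidable.

**Lemma 3.7.** *Let $d\ge2$ and $L\ge0$ be integers with $d^L\le t$. There is a Linear Threshold forest on at most $2t^2$ nodes for which every submodular $\gamma$ with $f_t/\alpha\le\gamma\le f_t$ has*
$$\frac1\alpha\le\frac2{d-1}+\frac d{(d-1)(L+1)}.$$

*Proof:* Take $t$ disjoint complete $d$-ary trees, with the leaves at level 0 and the roots at level $L$. Each parent influences its children with weight 1. A node at level $j$ has influence $m_j=1+d+\dots+d^j$, and $d^j\le m_j\le d^{j+1}/(d-1)$. Put $m_{-1}=0$.

Let $D_{a,j}$ be the set of nodes of tree $a$ at levels at most $j$, and let
$$\mu_{a,j}=\gamma(D_{a,j})-\gamma(D_{a,j-1}).$$
Since $\gamma(\emptyset)=0$, each tree has $\sum_{j=0}^L\mu_{a,j}=\gamma(D_{a,L})\le m_L$. So for some level $j$ the average of $\mu_{a,j}$ over the trees is at most $m_L/(L+1)$.

Let $s=\lfloor t/d^{L-j}\rfloor$. Then $1\le s\le t$ and $t\le2sd^{L-j}$. Choose the $s$ trees with the smallest $\mu_{a,j}$. Let $T$ be their nodes at level $j$, and $D$ their nodes at lower levels. By submodularity, and since $\gamma(D)\le f_t(D)\le tm_{j-1}$,
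$$\gamma(D\cup T)\le tm_{j-1}+\frac{sm_L}{L+1}\le sd^L\Big(\frac2{d-1}+\frac d{(d-1)(L+1)}\Big).$$
On the other hand $|T|=sd^{L-j}\le t$, so $f_t(D\cup T)\ge f(T)\ge sd^L$. ∎

**Theorem 3.8.** *The supremum of the distortion of $F_t$ over all Linear Threshold instances of adaptive seeding is $(1+o(1))\ln t/\ln\ln t$ as $t\to\infty$.*

*Proof:* For the upper bound let $G(S)=\mathbb E\,g(\mathcal N(S)\cap R)$. For fixed $R$, the set $\mathcal N(S)\cap R$ is a union of fixed sets, one for each member of $S$. Since $g$ is monotone and submodular, so is $G$.

Take $M=\ln\ln t$ and $d=\ln t/(\ln\ln t)^3$, with $t$ large. Then
$$\rho_M\to1,\qquad dM=o\Big(\frac{\ln t}{\ln\ln t}\Big),\qquad\log_dt=(1+o(1))\frac{\ln t}{\ln\ln t}.$$
Taking expectations in Lemma 3.6 gives the upper bound.

For the lower bound use the forest of Lemma 3.7 with $d=\lceil\ln t\rceil$ and $L=\lfloor\log_dt\rfloor$. Attach a private first-stage node to each forest node by an edge of influence weight zero, and set every $p_i=1$. Then $F_t$ is a copy of $f_t$ on the forest. If $F_t\le G\le\alpha F_t$ with $G$ submodular, the lemma applied to $G/\alpha$ gives $1/\alpha\le(1+o(1))\ln\ln t/\ln t$. ∎

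## IV. Further Consequences

We finish with four applications of the covering lemma and three examples. In Sections IV-A to IV-D, $f$ is an arbitrary Linear Threshold influence function.

### A. A constant factor with several submodular functions

The lower bound of Theorem 3.8 disappears if we may guess one scale. With $Y=\mathcal N(S)\cap R$, define the monotone submodular function
$$G_c(S)=\mathbb E\big[\min\{c,\ f(Y_{>c/t})\}+f_1(Y)\big].$$

**Theorem 4.1.** *With $c$ ranging over the powers of two in $[1/2,n]$, every $S\subseteq X$ satisfies*
$$F_t(S)/16\le\max_cG_c(S)\le13F_t(S).$$

*Proof:* By (4) with $M=3$, the first term in the expectation is at most $12f_t(Y)$. The second is at most $f_t(Y)$. This gives the upper bound.

For the lower bound assume $F=F_t(S)>0$, and let $c$ be the power of two in $(F/8,F/4]$. Put $\xi=f(Y_{>c/t})$ and $m=\mathbb Ef_1(Y)$. If $\Pr[\xi\ge c]\ge1/2$, then $G_c(S)\ge c/2\ge F/16$.

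Otherwise, reveal the availability of the nodes of $\mathcal N(S)_{>c/t}$ one at a time, and stop when the influence of the available revealed nodes first reaches $c$. That influence is then at most $c+f_1(Y)$. The unrevealed nodes are independent of what has been seen, so they add at most $\mathbb E\xi$ in expectation. Hence $\mathbb E\xi\le c+m+\frac12\mathbb E\xi$. It follows that
$$F\le c+\mathbb E\xi\le3c+2m,$$
and so $G_c(S)\ge m\ge F/8$.

Finally, $c\le n$. For $c\le1/2$ the first term of $G_c$ equals $c\Pr[Y\ne\emptyset]$, so $G_c\le G_{1/2}$ and smaller values of $c$ are not needed. ∎

Given value oracles for the $G_c$, maximizing $F_t$ under *any* first-stage constraint therefore reduces, with constant loss, to $O(\log n)$ monotone submodular maximizations under the same constraint.

### B. Local nominations

Suppose each seeded node reports only $t$ of its available neighbors, chosen without knowing who else was seeded.

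**Theorem 4.2.** *Let $Y=Y_1\cup\dots\cup Y_m$ be arbitrary. Let $T_a$ consist of the first $\min\{t,|Y_a|\}$ greedy choices for $f$ in $Y_a$, and let $U=\bigcup_aT_a$. Then $f_t(U)\ge f_t(Y)/16$.*

*Proof:* Let $v=f_t(U)$ and $\lambda=12v/t$. Let $Z_a$ be the initial segment of $T_a$ chosen with marginal gains greater than $\lambda$. It has fewer than $t$ nodes, since otherwise $f(T_a)>v$. The greedy rule therefore ensures that $f(i\mid Z_a)\le\lambda$ for all $i\in Y_a$.

Every node of $Z=\bigcup_aZ_a\subseteq U$ has influence greater than $\lambda$. Lemma 3.4 with $M=3$ gives $f(Z)\le4v$. Since $f(i\mid Z)\le\lambda$ for all $i\in Y$, we obtain $f_t(Y)\le f(Z)+t\lambda\le16v$. ∎

### C. Pairs suffice

**Theorem 4.3.** *Given only the values of $f$ on subsets of $Y$ of size at most two, one can in polynomial time estimate $f_t(Y)$ within a factor of 48, and sample $T\subseteq Y$ with $|T|\le t$ and $\mathbb Ef(T)\ge f_t(Y)/48$.*

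*Proof:* Over $x\in[0,1]^Y$ with $\sum_ix_i\le t$, maximize
$$q(x)=\sum_ix_if(i)-\frac12\sum_{i,j}x_ix_j\,\mathrm{ov}(i,j).$$
If $\xi_u$ is the $x$-mass of $\tau(u)$, then $q(x)=\sum_u\mathbb E[\xi_u-\xi_u^2/2]$. So $q$ is a concave quadratic and can be maximized in polynomial time. Since
$$\xi_u-\xi_u^2/2\le1-e^{-\xi_u}\le1-\prod_{i\in\tau(u)}(1-x_i),$$
we have $q(x)\le\hat f(x)\le f_t(Y)$. Pipage rounding of the maximizer thus gives expected influence at least $\max q$.

To bound $\max q$ from below, apply Lemma 3.3 with $M=3$ to an optimal set of at most $t$ seeds. The resulting $x$ is feasible. By subadditivity and (b), $\sigma=\sum_ix_if(i)\ge\hat f(x)\ge f_t(Y)/4$. By (c),
$$q(x/6)\ge\sigma/6-\sigma/12\ge f_t(Y)/48.\qquad∎$$

### D. Approximation by matchings

An *assignment function* maps $Y$ to the maximum weight of a matching of $Y$ into the other side of a fixed weighted bipartite graph. These functions are gross substitutes (see [5]).

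**Theorem 4.4.** *There is an assignment function $\psi$ with $f\le\psi\le O(\log^2n)f$.*

*Proof:* Partition $V$ into the $O(\log n)$ classes $Z=\{i:\lambda\le f(i)<2\lambda\}$, where $\lambda\in[1,n]$ is a power of two. Fix a class. For $A\subseteq Z$ let
$$\bar A=\{i\in Z:f(i\mid A)\le\lambda/24\}.$$
Apply Lemma 3.3 to $\bar A$ with $M=3$. Then $\sum_ix_i\le3f(\bar A)/\lambda$, so
$$f(\bar A)/4\le\hat f(x)\le f(A)+\sum_ix_if(i\mid A)\le f(A)+f(\bar A)/8.$$
Therefore
$$f(\bar A)\le8f(A)\le16\lambda|A|. \tag{5}$$

Sample $N=\lceil Kn\ln n/\lambda\rceil$ independent traces from uniformly random starting nodes, where $K$ is a large constant. The number $H(T)$ of sampled traces that meet $T$ is binomial with mean $Nf(T)/n$. For a nonempty $A\subseteq Z$, Chernoff bounds and (5) show that each of the following fails with probability at most $n^{-3|A|}$:

(i) if $f(A)\ge\lambda|A|/24$, then $H(A)\ge|A|$;

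(ii) $H(\bar A)\le64K|A|\ln n$.

Since $2\sum_{s\ge1}n^{-2s}<1$, we can fix a sample for which both hold for every such $A$. Let $\nu(Y)$ be the size of a maximum matching between the nodes of $Y\cap Z$ and sampled traces containing them.

Given $Y$, build $A\subseteq Y\cap Z$ by adding nodes with marginal gain above $\lambda/24$ while any remain. Then $Y\cap Z\subseteq\bar A$. By submodularity, every $A'\subseteq A$ has $f(A')\ge\lambda|A'|/24$. Hall's theorem, (i), and (5) give
$$\nu(Y)\ge|A|\ge f(Y\cap Z)/(16\lambda).$$
By (ii) and $|A|\le24f(Y)/\lambda$, we also have $\nu(Y)\le H(\bar A)\le O(\log n)f(Y)/\lambda$.

Let $\psi$ be the sum of $16\lambda\nu$ over the classes. The classes use disjoint nodes and separate samples, so $\psi$ is an assignment function. Subadditivity gives $\psi\ge f$, and summing the upper bounds gives $\psi\le O(\log^2n)f$. ∎

Gross substitutes are closed under the operation $\psi\mapsto\psi_t$ [17]. Lemma 3.7 therefore shows that a factor $\Omega(\log n/\log\log n)$ is necessary here. We do not know which of the two bounds is closer to the truth.

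### E. Limits of the method

**The square root in Lemma 3.2 is needed.** Let $u$ point to a uniformly random node of $Y$. Let each node of $Y$ point to $\star$ with probability $1-\eta$, and back to $u$ otherwise. Then $\pi(u,Y)=1$ and $\pi(u,\star)=1-\eta$, while $\delta\to\eta^2$ as $|Y|$ grows.

**Two pointers per node are too many.** Let $t$ be a power of two and take a complete binary tree whose leaf set $Y$ has size $t^2$. Each internal node is influenced if either child is, and the root influences $t$ further nodes. This is an Independent Cascade instance with triggering sets of size at most two.

Every leaf has influence greater than $t$, and $f(Y)\ge t^2$, yet $f_t(Y)\le t(2+2\log_2t)$. So (4) fails by a factor $\Omega(t/\log t)$. The covering lemma therefore does not extend to the Triggering model with any constants.

**Pairs do not determine the value for cover functions.** Consider $t$ sets of measure 1 that share a core of measure $1/2$ and are otherwise disjoint. Compare them with $t$ independent halves of a universe of measure 2. The two cover functions agree on singletons and pairs. Their values on all $t$ sets are $(t+1)/2$ and less than 2, respectively.
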